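# A Converse for Spherical Codes that Matches Random Coding to All Orders Above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average block error probability of the uniform spherical ensemble on the real additive white Gaussian noise (AWGN) channel is known exactly. We show that it is a lower bound for *every* spherical code, up to a relative error $\exp(-N^{1/60})$. This holds for fixed signal-to-noise ratio, rates in a compact interval above the critical rate, and sufficiently large blocklength $N$. Under a maximal power constraint, the bound holds with an absolute error of the same size.

For fixed average error probability, the logarithm of the largest code size is thereby determined up to $O(\exp(-N^{1/60}))$ under either constraint. It has a complete asymptotic expansion, all of whose terms are those of random coding.

## I. Introduction

In 1959, Shannon [1] enclosed the error probability of the best spherical code between the sphere packing bound and the average over the uniform spherical ensemble. Müller [2] made this average numerically accessible. He also proposed a *median bound*, which exceeds the sphere packing bound but concerns the ensemble only.

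For fixed error probability, the logarithm of the largest code size was found up to $O(1)$ in [3], [4], and its constant term was bounded in [5]. Taricco [6] recently reduced the gap under a maximal power constraint to Euler's constant $\gamma\approx0.577$ nats. This is the distance between random coding and sphere packing; see also [7]. He also reports a draft that gains $0.0529$ nats in the converse for spherical codes.

Related work compares Gaussian scores with independent ones. Hoehner and Kur [8] use Šidák's inequality to show that random partial coverings of the sphere are asymptotically optimal among antipodal ones with $\exp(o(\sqrt N))$ caps. Mulgund [9] proves the weak simplex conjecture, which identifies the best code if $N\ge M-1$ for $M$ codewords. Neither result gives a sharp bound at positive rates.

This paper contributes the following, for fixed signal-to-noise ratio and large $N$:

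- Above the critical rate, it replaces the median bound by the exact ensemble average and extends the bound to all spherical codes. The relative error decays faster than any power of $N$.
- It extends the bound to the maximal power constraint, with an absolute error.
- For fixed error probability, it closes the gap in the constant term and in all subsequent terms.

Section II states the bound and reduces it to an extreme value problem. Section III solves a Gaussian version of that problem. Sections IV and V treat spherical codes and the maximal power constraint. Section VI derives the expansion and returns to the median bound, and Section VII concludes.

## II. The Extreme Value Method for a Fixed Code

The noise $\mathbf z$ is standard Gaussian in $\mathbb R^N$, the signal-to-noise ratio is $P$, and $a=\sqrt{NP}$. A code is *spherical* if all its words have norm $a$. Its maximum-likelihood error probability, averaged over equiprobable messages, is $P_{\rm e}$. Rates are in nats.

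Let $\omega(x)$ be the probability that the first coordinate of a uniform unit vector exceeds $x$. Let $\beta$ be the angle between $\mathbf e_1$ and $a\mathbf e_1+\mathbf z$. For $M$ codewords, the ensemble average and the sphere packing bound are [1], [2]
$$\bar P_{\rm e}=1-\mathsf E\,[1-\omega(\cos\beta)]^{M-1},\qquad P_{\rm SP}=\Pr\big(\omega(\cos\beta)>1/M\big).\tag{1}$$
Every spherical code has $P_{\rm e}\ge P_{\rm SP}$, and some spherical code has $P_{\rm e}\le\bar P_{\rm e}$. The critical rate is
$$R_{\rm cr}=\tfrac12\ln\Big(\tfrac12+\tfrac P4+\tfrac12\sqrt{1+P^2/4}\Big).$$

**Theorem 1.** *Fix $P>0$ and $0<R_1<R_2$. For all sufficiently large $N$ and all $M\in[e^{NR_1},e^{NR_2}]$, the following hold.*

*(a) If $R_1>R_{\rm cr}$, every spherical code with $M$ words satisfies*
$$P_{\rm e}\ge\bar P_{\rm e}-e^{-N^{1/60}}\min\{\bar P_{\rm e},1-\bar P_{\rm e}\}.$$

*(b) Every code with $M$ words of norm at most $a$ satisfies $P_{\rm e}\ge\bar P_{\rm e}-e^{-N^{1/60}}$.*

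Consider $m\le M$ words $a_i\mathbf c_i$ with $a_i>0$ and unit vectors $\mathbf c_i$. For thresholds $\mathbf x=(x_1,\dots,x_m)$ and a uniform unit vector $\mathbf y$, define
$$L(\mathbf x)=\sum_i\omega(x_i),\qquad \mathcal V(\mathbf x)=\Pr\big(\langle\mathbf y,\mathbf c_i\rangle\le x_i\ \forall i\big)-e^{-L(\mathbf x)}.$$
The union bound gives
$$\mathcal V\ge-\min\{L^2,e^{-L}\}\ge-L.\tag{2}$$

Maximum-likelihood decoding yields $m(1-P_{\rm e})=\mathsf E\max_i\exp(a_i\langle\mathbf z,\mathbf c_i\rangle-a_i^2/2)$. Let $\mu$ be the product of $e^h\,dh/M$ on $\mathbb R$ and the law of $r=\|\mathbf z\|$. Put $x(b)=(h+b^2/2)/(br)$ and $x_i=x(a_i)$. Integrating over the level $h$ of the largest exponent, we get
$$\frac mM(1-P_{\rm e})=\int(1-e^{-L}-\mathcal V)\,d\mu.\tag{3}$$
By a change of measure, $M\omega(x(b))\,d\mu$ is the probability law of
$$(h,r)=\big(b^2/2+bz_1-W,\ \|b\mathbf e_1+\mathbf z\|\big),\tag{4}$$
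where $W$ is an independent unit exponential variable.

To bound $\int\mathcal V\,d\mu$ from below, we have three tasks:

1. Bound the distribution function of correlated Gaussian scores without losing the effect of the finite dimension.
2. Transfer the bound to the sphere, which slightly randomizes the thresholds.
3. Undo this randomization within the integral (3).

Throughout, $D$ is the largest even integer with $D^{57}\le N-1$, and
$$K=D^{17},\qquad\eta=D^{-14}.$$
Positive constants $c,C$ may change from line to line and depend only on parameters declared fixed. The symbol $\nu$ denotes any term of size $O(e^{-cD})$, so it absorbs polynomial factors. We prove Theorem 1 with $\nu$ in place of $e^{-N^{1/60}}$. The standard Gaussian density, distribution function and tail are $\phi,\Phi,Q$.

The density $-\omega'$ is proportional to $(1-x^2)^{(N-3)/2}$. Hence
$$\frac{(N-1)x}{1-x^2}\le-\frac{\omega'(x)}{\omega(x)}\le CNx.\tag{5}$$
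The lower bound holds on $(0,1)$. The upper bound holds for $x\ge N^{-1/2}$ bounded away from $1$.

## III. Correlated Gaussian Scores

**Proposition 1.** *Fix $\alpha\ge1$. Let $\mathbf g$ be standard Gaussian in $\mathbb R^n$, $n\ge D^{57}$. For any finite family of unit vectors $\mathbf v_i$ and thresholds $s_i\in[\sqrt K,\alpha\sqrt K]$,*
$$\Pr\big(\langle\mathbf g,\mathbf v_i\rangle\le s_i\ \forall i\big)\ge\mathsf E\exp\Big(-\sum_i\Pr\big(\langle\mathbf g,\mathbf v_i\rangle>s_i\,\big|\,\|\mathbf g\|\big)\Big)-\nu.$$

We reveal $\mathbf g$ along a Brownian motion, which amounts to the covariance interpolation of Plackett [10] and Slepian [11]. Until shortly before the end, the desired inequality follows from Jensen's inequality. We then extrapolate over the remaining time. Weakly correlated pairs contribute a polynomial in time. Strongly correlated pairs contribute a term of favorable sign, whose size up to that moment is controlled by the gain in Jensen's inequality.

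### A. The Jensen Gain

Let $\mathbf B_t$ be a standard Brownian motion with $\mathbf B_1=\mathbf g$. Put $q_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle$ and
$$X_i(t)=\langle\mathbf B_t,\mathbf v_i\rangle,\qquad u_i=\frac{s_i-X_i}{\sqrt{1-t}},\qquad p_i=Q(u_i),\qquad\bar p_i=\mathsf E\big[p_i\,\big|\,\|\mathbf B_t\|\big].$$
The $p_i$ are martingales. So are the $\bar p_i$, since $\bar p_i$ is also the average of $p_i$ over a uniform direction $\mathbf v_i$. Define
$$\Lambda=\sum_i p_i,\qquad\bar\Lambda=\sum_i\bar p_i,\qquad Z=\Lambda-\bar\Lambda,\qquad\lambda=\Lambda_0,$$
$$F=\prod_i\Phi(u_i),\qquad d(t)=\mathsf EF_t-\mathsf Ee^{-\bar\Lambda_t}.$$
We must show $d(1)\ge-\nu$.

Except with probability $2e^{-KD^2/8}$, we have $|\|\mathbf g\|^2/n-1|\le1/(KD^2)$. On this event, $\bar p_i(1)$ varies by a factor $1+O(D^{-2})$, by (5) in dimension $n$. It therefore equals $Q(s_i)(1+O(D^{-2}))$ there. This settles the case $\lambda>D$.

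Assume $\lambda\le D$ from now on. There are then at most $e^{\alpha^2K}$ scores. Doob's inequality for $(|\bar\Lambda-\lambda|-\frac12)_+$ shows that
$$\sup_t|\bar\Lambda_t-\lambda|<1\tag{6}$$
except with probability $e^{-KD}$. We use (6) only in expectations of variables bounded by $e^{CK}$, where its failure costs $\nu$.

Set
$$t_0=1-D^{-9},\qquad t_1=1-\eta,\qquad t_2=1-e^{-D}.$$
Call $i$ *atypical* if $u_i(t_1)<D^{3/2}/2$. The appendix shows that
$$\mathsf E\sum_{i\text{ atypical}}p_i(t_1)=\nu,\qquad d(1)=d(t_2)+\nu.\tag{7}$$
For $t\le t_1$, it follows that $\mathsf E|F_t-e^{-\Lambda_t}|\le\mathsf E\sum_ip_i(t_1)^2=\nu$.

Let $\psi(z)=e^{-z}-1+z$ for $z\ge-\lambda-1$, continued by its tangent to the left. Put
$$\Psi=\mathsf E\psi(Z_{t_1}),\qquad\Delta=e^{-\lambda}\Psi.$$
Since $\mathsf E[Z_t\mid\|\mathbf B_t\|]=0$, we have $d(t)=\mathsf E[e^{-\bar\Lambda_t}\psi(Z_t)]+\nu$ for $t\le t_1$. As $\psi(Z)$ is a submartingale,
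$$d(t_1)\ge\Delta/e-\nu,\qquad|d(t)|\le e\Delta+\nu\quad(t\le t_1).\tag{8}$$

Let $T(u,u';\rho)$ be the probability that two standard Gaussians with correlation $\rho$ exceed $u$ and $u'$, respectively. It increases in $\rho$, and $\mathsf E[p_ip_j(t)]=T(s_i,s_j;tq_{ij})$. For $u,u'\ge4D$, the appendix shows that
$$T(u,u';-\rho)\le2e^{-\rho uu'}Q(u)Q(u')\qquad(0\le\rho\le\tfrac12),\tag{9}$$
$$\partial_\rho^DT(u,u';\rho)\ge0\qquad(-1<\rho\le0).\tag{10}$$

### B. Weakly Correlated Pairs

Write $\partial_i=\partial/\partial X_i$. For $i\ne j$, let
$$F_{ij}=(1-t)\partial_i\partial_jF=\phi(u_i)\phi(u_j)\prod_{k\ne i,j}\Phi(u_k).$$
Define the nondecreasing function
$$S(w)=\int_{t_0}^w\mathsf E\sum_{i<j:\,q_{ij}>\eta}q_{ij}F_{ij}\,\frac{dt}{1-t}.$$

**Lemma 1.** *There is a polynomial $\Pi$ of degree less than $D$ such that, uniformly on $[t_0,t_2]$,*
$$d(w)=\Pi(w)+\big(1+O(D^{-3})\big)S(w)+\nu.$$

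*Proof.* Split $\sum_{i<j}q_{ij}\partial_i\partial_j=\mathcal W+\mathcal S$, where $\mathcal W$ contains the pairs with $|q_{ij}|\le\eta$. The function $F$ solves $\partial_tF+\frac12\sum_i\partial_i^2F=0$, and all these operators commute. Apply Itô's formula to
$$H_w(t)=\sum_{k=0}^{D-1}\frac{(w-t)^k}{k!}\mathcal W^kF_t.$$
The drift telescopes, and we obtain
$$\mathsf EF_w=\mathsf EH_w(t_0)+\int_{t_0}^w\mathsf E\Big[\mathcal SH_w(t)+\frac{(w-t)^{D-1}}{(D-1)!}\mathcal W^DF_t\Big]dt.\tag{11}$$
The first term is a polynomial in $w$ of degree less than $D$.

Suppose that $U\ge D$ satisfies
$$\sum_{i:\,u_i>U}\phi(u_i)e^{u_i}\le e^{-D}.\tag{12}$$
The appendix constructs numbers $\tilde F_{ij}$ such that, with $\delta=\eta D^3U^2$ and $0\le k<D$,
$$\frac{(1-t)^{k+1}}{k!}\big|\partial_i\partial_j\mathcal W^kF\big|\le\delta^k\tilde F_{ij},\tag{13}$$
$$\sum_{i<j}\tilde F_{ij}\le CU^2,\qquad\sum_{i<j}(\tilde F_{ij}-CF_{ij})_+\le CU^2e^{-D/4}.\tag{14}$$

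Take $U=2\alpha D^4$, so that $\delta=O(D^{-3})$. The law of $u_i(t)$ weighted by $\phi(u_i)$ is $\sqrt{1-t}\,\phi(s_i)$ times the normal law with mean $s_i\sqrt{1-t}$ and variance $t$. For $t\ge t_0$, this mean is at most $U/2$. Also $\sum_i\phi(s_i)\le CD\sqrt K$. By Markov's inequality, (12) fails at a given time with probability at most $e^{-cD^8}$.

If it fails, use $U=2\alpha\sqrt K$, for which (12) always holds. The integrand in (11) is then at most $e^{CD\ln D}/(1-t)$ in absolute value. Since $\int_{t_0}^{t_2}dt/(1-t)\le D$, failures contribute $\nu$.

By (13) and (14), the term with $\mathcal W^D$ contributes $\nu$ as well. The integral in (11) thus equals
$$\int_{t_0}^w\mathsf E\sum_{i<j:\,|q_{ij}|>\eta}\big(q_{ij}+O(D^{-3})|q_{ij}|\big)F_{ij}\,\frac{dt}{1-t}+\nu.$$

The drift of $p_ip_j$ is $q_{ij}\phi(u_i)\phi(u_j)/(1-t)$. Hence a pair with $q_{ij}<-\eta$ contributes, in absolute value, at most
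$$2\mathsf E[p_ip_j(t_0)]\le4e^{-D^3/2}Q(s_i)Q(s_j)$$
by (9). These terms sum to $\nu$. So $\mathsf EF_w$ has the claimed form.

Now apply this result to independent uniform directions $\mathbf v_i$. Except with probability $2e^{2\alpha^2K-n\eta^2/2}=\nu$, no pair $i<j$ has $|q_{ij}|>\eta$. Averaging shows that $\mathsf E\prod_i(1-\bar p_i(w))$ is a polynomial of degree less than $D$, up to $\nu$. It differs from $\mathsf Ee^{-\bar\Lambda_w}$ by at most $\sum_i\mathsf E\bar p_i(1)^2=\nu$. ∎

### C. Strongly Correlated Pairs

**Lemma 2.** $S(t_1)\le CD^2(\ln D)\Delta+\nu$.

*Proof.* **Step 1: Stopping.** Let $\tau$ be the first time that $|\Lambda-\lambda|=2$, capped at $t_1$, and let $\mathcal E=\{\tau<t_1\}$. Under (6), we have $|Z|\le3$ up to time $\tau$, and $|Z_\tau|\ge1$ on $\mathcal E$. Moreover, $z^2\le C\psi(z)$ for $|z|\le3$, and $|z|\le1+C\psi(z)$ for all $z$. For $t\le t_1$, optional stopping gives
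$$\Pr(\mathcal E)+\mathsf EZ_{t\wedge\tau}^2+\mathsf E\big[|Z_t|;\mathcal E\big]\le C\Psi+\nu.\tag{15}$$

For all ordered pairs, including $i=j$, put $A_{ij}(t)=\mathsf E[p_ip_j(t\wedge\tau)]$. Expand
$$(\Lambda-\lambda)^2=(\bar\Lambda-\lambda)^2+2(\bar\Lambda-\lambda)Z+Z^2$$
at time $t\wedge\tau$. By (15), we may drop the last term and replace $t\wedge\tau$ by $t$ in the other two, at an expected cost of $C\Psi+\nu$. The mixed term then has mean zero, so
$$\sum_{i,j}A_{ij}(t)=\mathsf E\bar\Lambda_t^2+O(\Psi)+\nu.\tag{16}$$

Here $\mathsf E\bar\Lambda_t^2=\sum_{i,j}\mathsf E\,T(s_i,s_j;tq)$, where $q$ is the inner product of two independent uniform directions. We have $|q|\le1/(DK)$ except with probability $2e^{-D^{21}/2}$. Since $\partial_\rho T$ is the bivariate Gaussian density, $T(s_i,s_j;\rho)$ is analytic and bounded by $CQ(s_i)Q(s_j)$ on the complex disc $|\rho|\le1/K$. By Cauchy's estimate, $\mathsf E\bar\Lambda_t^2$ is a polynomial of degree less than $D$, up to $\nu$.

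**Step 2: Removing the polynomial.** Take the Chebyshev nodes
$$y_k=\tfrac12\sin^2\frac{(2k-1)\pi}{4D}\in\Big[\frac1{8D^2},\frac12\Big],\qquad k=1,\dots,D.$$
Their Lagrange weights $\zeta_k$ for evaluation at $0$ satisfy $\sum_k|\zeta_k|\le C\ln D$, by the bound on the Lebesgue constant [12]. Define
$$\mathcal N[A]=A(t_1)-\sum_k\zeta_kA(t_1-y_k).$$
This functional annihilates polynomials of degree less than $D$. By the interpolation remainder formula, it is nonnegative if $A^{(D)}\ge0$. From (16),
$$\sum_{i,j}\mathcal N[A_{ij}]\le C(\ln D)\Psi+\nu.\tag{17}$$

Let $\kappa_{ij}$ be the expectation of $p_ip_j(\tau)$ over the event that $\mathcal E$ occurs or one of $i,j$ is atypical. Since $\Lambda_\tau\le D+2$, (7) and (15) give $\sum_{i,j}\kappa_{ij}\le CD^2\Psi+\nu$. We claim that
$$\mathcal N[A_{ij}]\ge\tfrac12\,1_{\{q_{ij}>\eta\}}A_{ij}(t_1)-C(\ln D)\kappa_{ij}.\tag{18}$$

If $q_{ij}\le0$, then $p_ip_j$ is a nonnegative supermartingale. Thus $A_{ij}(t)-T(s_i,s_j;tq_{ij})$ lies in $[0,\kappa_{ij}]$. As $D$ is even, (10) gives (18).

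If $q_{ij}>0$, put $\hat q=\min\{q_{ij},\eta\}$. For $t_1-\frac12\le w\le t\le t_1$, define
$$T_w(t)=T\Big(u_i(t),u_j(t);-\hat q\,\frac{t-w}{1-t}\Big).$$
The correlation lies in $[-\frac12,0]$. Hence $0\le T_w(t)\le p_ip_j(t)$, with equality on the right at $t=w$.

As a function of $(X_i,X_j)$, this is a Gaussian orthant probability with variances $1-t$ and covariance $\hat q(w-t)$. By Itô's formula, its drift is $q_{ij}-\hat q$ times a Gaussian density. So $T_w$ is a submartingale, and a martingale if $q_{ij}\le\eta$. Optional stopping on $\{\tau>w\}$ gives
$$A_{ij}(w)\le\hat A(w)+\kappa_{ij},\qquad\hat A(w):=\mathsf E\big[T_w(t_1);\ \mathcal E^c,\ i\text{ and }j\text{ typical}\big].$$

For $q_{ij}\le\eta$, it also gives $A_{ij}(w)\ge\hat A(w)$. Since $\hat A^{(D)}\ge0$ by (10), we obtain (18). For $q_{ij}>\eta$, (9) yields
$$\hat A(t_1-y_k)\le2e^{-y_kD^3/4}A_{ij}(t_1)\le2e^{-D/32}A_{ij}(t_1),$$
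which again implies (18).

Let $Y=\sum_{q_{ij}>\eta}p_ip_j$. Summing (18) and using (17), we find
$$\mathsf EY_\tau\le CD^2(\ln D)\Psi+\nu.\tag{19}$$

**Step 3: Restoring the weights.** Let $\Gamma$ be the increasing part of the submartingale $Y$. As $F_{ij}\le\phi(u_i)\phi(u_j)e^{2-\Lambda}$,
$$S(t_1)\le C\,\mathsf E\int_0^{t_1}e^{-\Lambda}\,d\Gamma.$$
The part up to $\tau$ is at most $Ce^{-\lambda}\mathsf EY_\tau$, which (19) bounds as required.

For the rest, let $\tau_1=\tau$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\Lambda$ has moved by $1$, capped at $t_1$. Put $f(x)=e^{-(1-1/D)x}$. Since $0\le Y\le\Lambda^2$ and $(1+x)^2e^{-x}\le CD^2f(x)$, the remaining part is at most
$$CD^2\sum_{k\ge1}\mathsf E\big[f(\Lambda_{\tau_k});\tau_k<t_1\big].\tag{20}$$
We have $f(x+z)\ge f(x)+f'(x)z+cf(x+z)1_{\{|z|=1\}}$. Taking expectations between successive stopping times and telescoping bounds the sum in (20) by $C\,\mathsf E[f(\Lambda_{t_1});\mathcal E]$.

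Finally, $\lambda\le D$ and (6) give
$$f(\Lambda)\le e\,(e^{-\Lambda}+e^{-\lambda})\le Ce^{-\lambda}\big(1+\psi(Z)\big).$$
By (15), the expression (20) is at most $CD^2\Delta+\nu$. ∎

### D. Extrapolation

By (8) and Lemma 1, $|\Pi|\le C(\Delta+S(t_1))+\nu$ on $[t_0,t_1]$. On an interval of length $l$, A. A. Markov's inequality [12] states that $\max|\Pi'|\le2D^2l^{-1}\max|\Pi|$. Since $(t_2-t_1)/(t_2-t_0)\le D^{-5}$,
$$|\Pi(w)-\Pi(t_1)|\le2D^{-3}\max_{[t_0,t_2]}|\Pi|\qquad(t_1\le w\le t_2).$$
In particular, the maximum over $[t_0,t_2]$ is at most twice that over $[t_0,t_1]$. Using $S(t_2)\ge S(t_1)$, then (8) and Lemma 2, we get
$$d(t_2)\ge d(t_1)-CD^{-3}\big(\Delta+S(t_1)\big)-\nu\ge\Big(\frac1e-\frac{C\ln D}D\Big)\Delta-\nu\ge-\nu.$$
Together with (7), this proves Proposition 1. ∎

## IV. Spherical Codes

### A. Conditional Distribution Function

**Proposition 2.** *Fix a compact interval $I\subset(0,1)$. There is a random variable $\xi$ with $|\ln\xi|\le1/(ND^2)$, whose law depends only on $N$ and $I$, such that*
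$$\mathsf E\,\mathcal V(\xi\mathbf x)\ge-\nu$$
*for all $m$, all unit vectors $\mathbf c_1,\dots,\mathbf c_m$, and all $\mathbf x\in I^m$.*

*Proof.* By (5), $L(\xi\mathbf x)=L(\mathbf x)(1+O(D^{-2}))$ for any such $\xi$. We may therefore assume $L(\mathbf x)\le D$.

Let $\mathbf y'$ be a uniform unit vector, and let $\mathbf g$ be standard Gaussian in its orthogonal complement, of dimension $n=N-1$. With $\sigma=\kappa\sqrt K/N$ and a constant $\kappa$ chosen below, put
$$\mathbf y=\frac{\mathbf y'+\sigma\mathbf g}{\sqrt{1+\sigma^2\|\mathbf g\|^2}},\qquad\xi_0=\sqrt{\frac{1+\sigma^2n}{1+\sigma^2\|\mathbf g\|^2}}.$$
By rotational invariance, $\mathbf y$ is uniform and independent of $\|\mathbf g\|$.

Let $\mathbf v_i$ be the normalized projection of $\mathbf c_i$ onto the complement of $\mathbf y'$. The event $\mathcal A_i=\{\langle\mathbf y,\mathbf c_i\rangle>\xi_0x_i\}$ equals $\{\langle\mathbf g,\mathbf v_i\rangle>s_i\}$, where
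$$s_i=\frac{x_i'-\rho_i}{\sigma\sqrt{1-\rho_i^2}},\qquad\rho_i=\langle\mathbf y',\mathbf c_i\rangle,\qquad x_i'=x_i\sqrt{1+\sigma^2n}.$$

The density $p=-\omega'$ of $\rho_i$ is log-concave, and $x_i'-x_i$ is of order $\kappa^2K/N$. With constants independent of $\kappa$, the tangent bound at $x_i'$ and (5) give
$$p(\rho_i)\le p(x_i')e^{C\kappa\sqrt K(s_i)_+},\qquad p(x_i')\le CN\omega(x_i)e^{-c\kappa^2K}.$$
Take $\alpha=2C\kappa$ and use $Q(s)\le e^{-s_+^2/2}$. For a sufficiently large constant $\kappa$, integration over $\rho_i$ yields
$$\Pr\big(\mathcal A_i,\ s_i\notin[\sqrt K,\alpha\sqrt K]\big)\le CN\omega(x_i)e^{(C\kappa-c\kappa^2)K}\le\omega(x_i)e^{-K}.$$

Discarding the indices with such $s_i$ thus costs $\nu$. Apply Proposition 1 to the others, conditionally on $\mathbf y'$. Restoring the discarded indices in the exponent only lowers the bound. Jensen's inequality over $\mathbf y'$ then gives
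$$\Pr(\text{no }\mathcal A_i\text{ occurs})\ge\mathsf E\exp\Big(-\sum_i\Pr(\mathcal A_i\mid\mathbf y',\|\mathbf g\|)\Big)-\nu\ge\mathsf Ee^{-L(\xi_0\mathbf x)}-\nu.$$

Let $\xi$ be $\xi_0$ conditioned on $|\ln\xi_0|\le1/(ND^2)$. The excluded event has probability at most $2e^{-cN/(K^2D^4)}=\nu$. ∎

### B. Joint Expectation

**Lemma 3.** *Fix $P$, a compact interval $I\subset(0,1)$ and $B>1$. Let $\mathcal G=\{(h,r):x(a)\in I,\ N/B\le r^2\le BN\}$. If $a^2-D^2\le a_i^2\le a^2$ for all $i$, then, with $l_0=e^{-cD}$,*
$$\int\mathcal V\,d\mu\ge-C\int\min\{L,l_0\}^2\,d\mu-\int_{\mathcal G^c}\min\{L^2,e^{-L}\}\,d\mu.\tag{21}$$

*Proof.* Fix $h$. The variable $\varrho=\ln r$ has density $\chi(\varrho)\propto\exp(N\varrho-e^{2\varrho}/2)$. The section of $\mathcal G$ is an interval $\mathcal I$ in $\varrho$; let $\mathcal I'$ be its $1/(ND^2)$-neighborhood. On $\mathcal I'$ we have $x_i=x(a)+O(D^2/N)$, so Proposition 2 applies with a slightly larger interval. Together with (2), it gives $\mathsf E\mathcal V(\xi\mathbf x)\ge-C\min\{L,l_0\}^2$ there.

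Let $\mathcal Tf(\varrho)=\mathsf Ef(\varrho+\ln\xi)$. Near $\mathcal I$, we have $|\chi(\varrho+z)|\le C\chi(\varrho)$ for complex $|z|\le2/N$. For $k\le D$, Cauchy's estimate therefore yields
$$|(1-\mathcal T)^k\chi|\le C(ND^2)^{-k}k!\,N^k\chi\le CD^{-k}\chi.$$
Define
$$\tilde\chi=(1-e^{-D})\sum_{k=0}^{D-1}(1-\mathcal T)^k\chi.$$
Near $\mathcal I$, it satisfies $0\le\tilde\chi\le2\chi$ and $(1-2e^{-D})\chi\le\mathcal T\tilde\chi\le\chi$.

Hence $\chi_1=\mathcal T(\tilde\chi1_{\mathcal I'})$ satisfies $0\le\chi_1\le\chi$ everywhere, and $\chi-\chi_1\le2e^{-D}\chi$ on $\mathcal I$. All thresholds are proportional to $1/r$, so
$$\int\mathcal V\chi\,d\varrho=\int_{\mathcal I'}\tilde\chi\,\mathsf E\mathcal V(\xi\mathbf x)\,d\varrho+\int\mathcal V\,(\chi-\chi_1)\,d\varrho.$$
Bound the last term by (2) and integrate over $h$. ∎

### C. The Lower Bound

*Proof of Theorem 1(a).* Now $L=M\omega(x)$ with $x=x(a)$, and $\int L\,d\mu=1$. Averaging (3) over the ensemble gives
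$$1-\bar P_{\rm e}=\int\big[1-(1-L/M)^M\big]d\mu\ge\int(1-e^{-L})\,d\mu.\tag{22}$$
Hence $P_{\rm e}\ge\bar P_{\rm e}+\int\mathcal V\,d\mu$.

Define $x^*$ by $\omega(x^*)=1/M$, and let
$$\ell(x)=\mathsf E\,e^{ax\|\mathbf z\|-a^2/2},\qquad\Theta=\ell(x^*)/M.$$
Then $\mu(x(a)\le x)=\ell(x)/M$, so $\Theta=\mu(L\ge1)$. The functions $1-(1-L/M)^M$ and $L-1+(1-L/M)^M$ are nonnegative, and both are at least $\frac14$ for $L\ge1$. Thus $\min\{\bar P_{\rm e},1-\bar P_{\rm e}\}\ge\Theta/4$. It remains to bound both integrals on the right of (21) by $\nu\Theta$.

Under the density proportional to $r^{N-1}e^{-r^2/2+axr}$, integration by parts gives $(\mathsf Er)^2\le\mathsf Er^2=N+ax\,\mathsf Er$. Moreover, $(\ln\ell)'=a\,\mathsf Er$. With (5), we obtain for $0<x<1$
$$\frac{(\ln\ell)'(x)}{(-\ln\omega)'(x)}\le\frac N{N-1}\,\Xi(x),\qquad\Xi(x)=\frac{1-x^2}2\Big(P+\sqrt{P^2+4P/x^2}\Big).\tag{23}$$
The function $\Xi$ decreases and equals $2$ at $x^2=1-e^{-2R_{\rm cr}}$. Since $x^{*2}=1-M^{-2/N}+o(1)$, the ratio in (23) is at most $2-\epsilon_0$ on $[x^*,1)$, for a fixed $\epsilon_0>0$. Therefore $\mu(L>l)\le\Theta\,l^{\epsilon_0-2}$ for $0<l\le1$, and
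$$\int\min\{L,l_0\}^2d\mu=\int_0^{l_0}2l\,\mu(L>l)\,dl\le\frac{2\Theta\,l_0^{\epsilon_0}}{\epsilon_0}=\nu\Theta.$$

Choose $I$ with $\sqrt{1-e^{-2R_1}}$ and $\sqrt{1-e^{-2R_2}}$ in its interior. For $x\notin I$ we have $|\ln L|\ge cN$, so $\min\{L^2,e^{-L}\}\le\min\{L,l_0\}^2$.

By (2) and (4), the rest of $\mathcal G^c$ contributes at most $\Pr(\|a\mathbf e_1+\mathbf z\|^2\notin[N/B,BN])$. This decays at an arbitrarily large exponential rate if $B$ is large. Since $\Theta\ge e^{-N(P/2+R_2)}$, it is at most $\nu\Theta$. ∎

## V. Maximal Power Constraint

As in [6], words of low energy are treated separately. We split the code into $M_1$ words of norm at least $a_-=\sqrt{a^2-D^2}$ and $M_2$ others. Let $P_{{\rm c},1}$ and $P_{{\rm c},2}$ be the probabilities of correct decoding of the two parts, each used alone. Then
$$M(1-P_{\rm e})\le M_1P_{{\rm c},1}+M_2P_{{\rm c},2}.\tag{24}$$

*Proof of Theorem 1(b).* Put $L_0=M\omega(x(a))$ and
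$$G(b)=M\int e^{-L_0}\omega(x(b))\,d\mu.$$
By (4), $G(b)=\mathsf E\,e^{-M\omega(X(b))}$, where
$$X(b)=\frac{(a^2+b^2)/2+bz_1-W}{a\,\|b\mathbf e_1+\mathbf z\|}.$$
At the cost $\nu$, we restrict to the event that $|z_1|\le D$, $W\le D$ and $|\|\mathbf z\|^2-N|\le N/D$. For $b\in[a_-,a]$, we then have
$$\frac{\partial\ln X}{\partial b}=(b+z_1)\Big(\frac1{NP+o(N)}-\frac1{N(1+P)+o(N)}\Big)>0.$$
Thus $G(b)\le G(a)+\nu$.

Apply Lemma 3 to the first part, with $B=2(1+P)$ and $\sqrt{P/(1+P)}$ in the interior of $I$. The first integral in (21) is at most $l_0\int L\,d\mu\le l_0$. The second is at most $\int_{\mathcal G^c}L\,d\mu$, which is $\nu$ by (4). Now use (3), (22) for $L_0$, and the tangent bound $1-e^{-L}\le1-e^{-L_0}+e^{-L_0}(L-L_0)$. Summing over the first part, we obtain
$$\frac{M_1}MP_{{\rm c},1}\le1-\bar P_{\rm e}+\frac1M\sum_iG(a_i)-G(a)+\nu\le1-\bar P_{\rm e}-\frac{M_2}MG(a)+\nu.$$
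By (24), it suffices to prove $P_{{\rm c},2}\le G(a)+\nu$ whenever $M_2\ge Me^{-D}$.

Following [1], append a coordinate that gives every word of the second part the norm $a_-$. This cannot decrease $P_{{\rm c},2}$. Cap measures in dimensions $N$ and $N+1$ agree up to constant factors on compact subsets of $(0,1)$. The sphere packing bound and (5) therefore give
$$P_{{\rm c},2}\le\Pr(\cos\beta'\ge x^*-CD/N),$$
where $\beta'$ is the angle between the transmitted and received words in dimension $N+1$.

Since $a-a_-$ is of order $D^2/\sqrt N$, we have on the event above
$$\cos\beta'\le\frac{a_-+z_1}{\|a_-\mathbf e_1+\mathbf z\|}\le\frac{a+z_1}{\|a\mathbf e_1+\mathbf z\|}-\frac{cD^2}N\le X(a)+\frac{CD-cD^2}N.$$
Hence $\cos\beta'\ge x^*-CD/N$ implies $X(a)\ge x^*+cD^2/N$, and so $M\omega(X(a))\le e^{-cD^2}$. This proves $P_{{\rm c},2}\le G(a)+\nu$. ∎

## VI. Asymptotic Evaluation

### A. The Largest Code Size

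Let $M^*$ be the largest size of a code with $P_{\rm e}\le\varepsilon$. Let $M_{\rm RC}$ and $M_{\rm SP}$ be the largest $M$ with $\bar P_{\rm e}\le\varepsilon$ and $P_{\rm SP}\le\varepsilon$, respectively. Both are determined by the one-dimensional integrals (1). Capacity and dispersion are
$$\mathsf C=\tfrac12\ln(1+P),\qquad\mathsf V=\frac{P(P+2)}{2(1+P)^2}.$$

**Theorem 2.** *Fix $P>0$ and $\varepsilon\in(0,1)$. Both for spherical codes and under the maximal power constraint,*
$$\ln M^*=\ln M_{\rm RC}+O\big(e^{-N^{1/60}}\big).\tag{25}$$
*There are coefficients $b_j(P,\varepsilon)$, the same in both cases, such that for every $k\ge1$,*
$$\ln M^*=N\mathsf C-\sqrt{N\mathsf V}\,Q^{-1}(\varepsilon)+\tfrac12\ln N+\sum_{j=0}^{k-1}b_jN^{-j/2}+O(N^{-k/2}).\tag{26}$$
*In particular,*
$$\ln M^*=\ln M_{\rm SP}-\gamma-\frac{\pi^2}{12}\,\frac{Q^{-1}(\varepsilon)}{\sqrt{N\mathsf V}}+O(N^{-1}).\tag{27}$$

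*Proof.* Let $J=-\ln\omega(\cos\beta)$. By (1),
$$P_{\rm SP}=\Pr(J<\ln M),\qquad\bar P_{\rm e}=\Pr(J+\ln W<\ln M)+O(1/M).$$
The density of $\cos\beta$ is $-\ell\omega'$. So the density of $J$ at the point $-\ln\omega(x)$ is $\ell(x)\omega(x)$.

Laplace's method gives complete expansions with smooth coefficients, locally uniformly in $x\in(0,1)$:
$$\ln\ell\sim N\varphi(x)+\sum_{j\ge0}\varphi_j(x)N^{-j},\qquad\ln\omega\sim\tfrac N2\ln(1-x^2)-\tfrac12\ln N+\sum_{j\ge0}\omega_j(x)N^{-j}.$$
Here $\varphi'=x\,\Xi(x)/(1-x^2)$. Regard $\varphi+\frac12\ln(1-x^2)$ as a function of $R=-\frac12\ln(1-x^2)$. At $R=\mathsf C$, it vanishes together with its first derivative, and its second derivative is $-1/\mathsf V$.

By Taylor's formula, the density of $(J-N\mathsf C-\frac12\ln N)/\sqrt{N\mathsf V}$ therefore has a complete expansion
$$\phi(z)\Big(1+\sum_{j\ge1}\Pi_j(z)N^{-j/2}\Big),\qquad|z|\le\ln N,$$
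with polynomials $\Pi_j$. The remainder at each order is bounded by $\phi(z)$ times a polynomial times the next power of $N^{-1/2}$. By concentration of $z_1$ and $\|\mathbf z\|$, the mass outside this range decays faster than any power of $N$.

Integration gives a complete uniform expansion of the distribution function of $J$. As $\ln W$ has all moments, the same holds for $J+\ln W$. Inverting it proves (26) for $M_{\rm RC}$.

The variable $\ln W$ has mean $-\gamma$ and variance $\pi^2/6$. Let $H$ be a sufficiently long truncation of the expansion of the distribution function of $J$. Then $y=\ln M_{\rm RC}+\gamma$ satisfies
$$H(y)+\frac{\pi^2}{12}H''(y)=\varepsilon+O(N^{-3/2}).$$
There, $H'$ is of order $N^{-1/2}$ and $H''/H'=Q^{-1}(\varepsilon)/\sqrt{N\mathsf V}+O(1/N)$. This proves (27) for $M_{\rm RC}$.

Finally, the density of $J+\ln W$ is at least $c/\sqrt N$ near $\ln M_{\rm RC}$. Raising $\ln M$ from this value by $e^{-N^{1/60}}$ thus raises $\bar P_{\rm e}$ above $\varepsilon$ by more than the error $\nu$ of Section V. No code of that size has $P_{\rm e}\le\varepsilon$. Neither has a larger code, since deleting a worst codeword does not increase $P_{\rm e}$. Together with $M^*\ge M_{\rm RC}$, this proves (25), and hence (26) and (27). ∎

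### B. The Median Bound

In the present notation, the median bound of [2] reads
$$\bar P_{\rm e}>\Pr\big(\omega(\cos\beta)>1-2^{-1/(M-1)}\big).$$
It needs a restriction on the parameters. For fixed $N$ and $M$ and $P\to0$, the left side tends to $1-1/M$. The right side tends to $2^{-1/(M-1)}$, which is larger for $M\ge3$. We have not used this bound.

For fixed $P$ and $\varepsilon$, it asserts $\ln M_{\rm RC}\le\ln M_{\rm SP}+\ln\ln2+o(1)$, where $\ln\ln2\approx-0.367$. By (27), this assertion is true, extends to all codes under the maximal power constraint, and is loose by $\gamma+\ln\ln2\approx0.211$ nats.

## VII. Conclusions

At fixed signal-to-noise ratio and fixed rate above the critical rate, no long spherical code improves on the ensemble average by more than a fraction $\exp(-N^{1/60})$. For fixed average error probability, the ensemble formula evaluated in [2] gives every term of the expansion of $\ln M^*$, also under a maximal power constraint. The exponent $1/60$ has not been optimized, and the proof gives no numerical guarantee at practical blocklengths. Whether the relative error is exponentially small in $N$ remains open.

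## Appendix

### Proof of (7)

Given $X_i(1)=s_i+y$, the variable $u_i(t_1)$ is normal with mean $s_i\sqrt\eta-t_1y/\sqrt\eta$ and variance $t_1$. Given $y>0$, the probability that $y>\eta s_i/8$ is at most $e^{-\eta s_i^2/8}\le e^{-D^3/8}$. Otherwise the mean is at least $\frac78D^{3/2}$. Hence
$$\mathsf E[p_i(t_1);\,i\text{ atypical}]\le Ce^{-cD^3}Q(s_i),$$
which proves the first claim.

Let $\phi_\rho=\partial_\rho T$ be the bivariate Gaussian density. Then
$$\mathsf E|p_i(1)-p_i(t_2)|=2\,\mathsf E\big[p_i(t_2)(1-p_i(t_2))\big]=2\int_{t_2}^1\phi_\rho(s_i,s_i)\,d\rho\le C\phi(s_i)e^{-D/2}.$$
Averaging over directions gives the same bound for $\bar p_i$. Summing over $i$ proves the second claim.

### Bounds on Orthant Probabilities

For $x,x'\ge0$ and $0\le\rho\le\frac12$, we have $\phi_{-\rho}(x,x')\le2e^{-\rho xx'}\phi(x)\phi(x')$. Integration gives (9).

For (10), let $\Sigma$ be the correlation matrix, $(e,e')=(u,u')\Sigma^{-1}$, and $(V,V')$ centered Gaussian with covariance $\Sigma^{-1}$. Plackett's identity [10] states that $\partial_\rho\phi_\rho=\partial_u\partial_{u'}\phi_\rho$. With $k=D-1$, it gives
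$$\partial_\rho^DT=(\partial_u\partial_{u'})^k\phi_\rho=\phi_\rho\,(ee')^k\,\mathsf E\big[(1+\mathrm iV/e)^k(1+\mathrm iV'/e')^k\big].$$
For $\rho\le0$, both $e$ and $e'$ are positive. The standard deviation of $V/e$ is $\sqrt{1-\rho^2}/(u-\rho u')\le1/(4D)$, and likewise for $V'/e'$. By the Cauchy–Schwarz inequality, the last expectation differs from $1$ by at most $\mathsf E\exp(|z_1|/2)-1<1$. It is therefore positive.

### Proof of (13) and (14)

Put
$$\theta=\frac1{DU},\qquad\tilde\phi(u)=\phi(u)e^{\theta|u|+\theta^2/2},\qquad\tilde\Phi=\Phi+\theta\tilde\phi.$$
Define $\tilde F_{ij}$ like $F_{ij}$, with $\tilde\phi,\tilde\Phi$ in place of $\phi,\Phi$.

Since $\phi(u+z)=\phi(u)e^{-uz-z^2/2}$, the sums of the absolute Taylor terms of $\phi$ and $\Phi$ at radius $\theta$ are at most $\tilde\phi$ and $\tilde\Phi$. For multi-indices $\mathbf n$, this gives
$$\sum_{|\mathbf n|=2k}\frac{|\partial_u^{\mathbf n}F_{ij}|}{\mathbf n!}\le\theta^{-2k}\tilde F_{ij}.$$
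The coefficients of $\mathcal W^k$ are dominated by those of $(\eta/2)^k(\sum_l\partial_l)^{2k}$. Since $(2k)!/k!\le(2D)^k$, we obtain (13).

Let $b_i=-\ln\Phi(u_i)$ and $b=\sum_ib_i$. The Mills ratio bounds give $\phi(u_i)/\Phi(u_i)\le C(1+(u_i)_+)b_i$, and $b_i\ge u_i^2/2$ for $u_i<0$. For $u_i\le U$, it follows that
$$\tilde\phi(u_i)\le2\phi(u_i)e^{b_i/D},\qquad\frac{\tilde\phi(u_i)}{\Phi(u_i)}\le CUb_ie^{b_i/D},\qquad\tilde\Phi(u_i)\le\Phi(u_i)e^{Cb_i/D}.$$
By (12), the indices with $u_i>U$ satisfy $\sum\tilde\phi(u_i)/\Phi(u_i)\le2e^{-D}$. Consequently $\prod_i\tilde\Phi(u_i)\le2e^{-b+Cb/D}$, and
$$\sum_{i<j}\tilde F_{ij}\le CU^2(1+b)^2e^{-b/2}.$$
This proves the first bound in (14), and also the second if $b>D$.

If $b\le D$, then $\tilde F_{ij}\le CF_{ij}$ whenever $u_i,u_j\le U$. The remaining pairs contribute at most $CUe^{-D}$. This completes the proof of (14).
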